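\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact Order of Convergence and Saturation of Max-Min Exponential Neural Network Operators in Orlicz Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pradhan and Soren gave a modular convergence theorem, without a rate, for Kantorovich-type max-min exponential neural network operators. We replace it by a Jackson-type inequality in the Luxemburg norm that is best possible for every Orlicz function and every admissible kernel. We find the exact order of approximation on the Lipschitz classes of the Lebesgue and exponential spaces. In $L^p$ this order changes form at smoothness $1/p$. We then show that the saturation order is $1/n$ in every Orlicz space and compute the limit of the rescaled modular error. Under a mild regularity condition on the kernel we identify the saturation class. It is the preimage of an Orlicz--Sobolev space, or of $BV$, under an explicit concave transform determined by the kernel.
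\end{abstract}

\section{Introduction}

Exponential sampling recovers a function on the positive half-line from data at the nodes $e^{k/n}$. Its natural setting is Mellin analysis with the Haar measure $dz/z$ \cite{BJ}. Neural network (NN) operators activated by sigmoidal functions, as studied by Costarelli and Spigler \cite{CS}, were carried over to this setting by Bajpeyi and Kumar \cite{BK}.

Replacing sums by maxima gives the max-product operators, whose theory is well developed. Costarelli and Sambucini \cite{CSa} treated their Kantorovich version in Orlicz spaces, and Boccali and Vinti \cite{BV1} gave $L^p$ estimates for the sampling version. Saturation orders and local inverse theorems are known in the uniform norm \cite{CV,Can,BV2}.

If products are also replaced by minima, as proposed by Bede et al.\ \cite{Bede}, homogeneity is lost and less is known. Max-min NN operators were introduced by Aslan \cite{As}, and their Kantorovich form by Aslan, De Marchi and Erb \cite{ADE}. For a sigmoidal function $\delta$ with kernel $\Psi_\delta$, Pradhan and Soren \cite{PS} defined the exponential version
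\begin{equation}\label{MK}
\mathfrak{MK}_n(\mathscr F;z)=\bigvee_{k\in\mathscr J_n}\left[n\int_{k/n}^{(k+1)/n}\mathscr F(e^u)\,du\ \wedge\ \frac{\Psi_\delta(e^{-k}z^n)}{\bigvee_{j\in\mathscr J_n}\Psi_\delta(e^{-j}z^n)}\right],\qquad z\in[a,b],
\end{equation}
where $\mathscr J_n=\{\lceil n\log a\rceil,\dots,\lfloor n\log b\rfloor\}$. Their main result \cite[Theorem 8]{PS} states that, for $\mathscr F$ in the Orlicz space generated by $\eta$, the modular $I_\eta[\lambda(\mathfrak{MK}_n\mathscr F-\mathscr F)]$ tends to zero for some $\lambda>0$. Since $\mathfrak{MK}_n\mathscr F\le1$, a restriction on the range is needed, and we make the usual assumption $0\le\mathscr F\le1$.

The strongest quantitative result in integral norms that we know is \cite[Theorem 4.4]{ADE}, for the operators with equally spaced nodes. If $\delta(x)=O(|x|^{-1-v})$ as $x\to-\infty$, it bounds the $L^p$ error by a constant times
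\[
\inf_{h\in C^1,\ 0\le h\le 1}\Big\{\|f-h\|_p^{v/(1+v)}+n^{-(1+v)/(2+v)}\big(1+\|h'\|_\infty\big)\Big\}.
\]
Later work concerns Durrmeyer variants \cite{PSS} and several variables \cite{YSD}. We know of no lower bound, inverse theorem or asymptotic formula for max-min NN operators in an integral norm.

The present paper supplies these. We first find the best bound for the error in terms of the Orlicz modulus of smoothness $\Omega$ at $1/n$. For the logistic function it has the form $\Omega\log(e/\Omega)$. On the class of smoothness $\tau$ in $L^p$, with $\tau\ne1/p$, the exact order for this activation is $n^{-\tau}(\log n)^{\max\{\tau,1/p\}}$. Our principal result describes the functions approximated with order $1/n$. Put
\[
G(t)=\int_1^\infty\Big(t\wedge\frac{\Psi_\delta(z)}{\Psi_\delta(e)}\Big)\frac{dz}{z},\qquad \Theta=z\frac{d}{dz}.
\]
If $\eta(u)/u\to\infty$ and the kernel satisfies condition (D) below, then for every measurable $\mathscr F:[a,b]\to[0,1]$,
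\[
c\,\|\Theta(G\circ\mathscr F)\|_\eta\le\liminf_{n\to\infty}n\|\mathfrak{MK}_n\mathscr F-\mathscr F\|_\eta
\le\sup_n n\|\mathfrak{MK}_n\mathscr F-\mathscr F\|_\eta\le8\,\|\Theta(G\circ\mathscr F)\|_\eta .
\]
The outer terms are read as $\infty$ if $G\circ\mathscr F$ is not absolutely continuous. No $\Delta_2$-condition is imposed.

Several of our tools come from elsewhere. The splitting into near and far nodes is standard \cite{As,ADE,PS}, and an integral like $G$ occurs as an auxiliary quantity in \cite[(3.4)]{ADE}. Our dyadic estimate follows the classical comparison of averaged and integral moduli; see \cite{SP} for averaged moduli. Reading a max-min operator level by level as a dilation of sets is familiar from fuzzy morphology \cite{BM}. The lower bound by the nearest sample is also the starting point of the max-product inverse theorems, for instance in \cite{BV2}.

Section~\ref{s2} fixes the notation. Section~\ref{s3} proves the Jackson-type inequalities and their optimality. Section~\ref{s4} contains the asymptotic formula and the saturation theorem, and Section~\ref{s5} evaluates the results for particular activation functions.

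\section{Preliminaries}\label{s2}

Let $0<a<b$, $J=[\log a,\log b]$ and $L=|J|$. The substitution $f(x)=\mathscr F(e^x)$ turns $dz/z$ into $dx$ and $\Theta\mathscr F$ into $f'$, so we state all results for $f$. Let $\mathscr M$ be the set of measurable functions $f:J\to[0,1]$, identified when equal almost everywhere. Constants $c,C>0$, and those implied by $\asymp$, may depend on $J$, $\eta$, the kernel and the exponent $\tau$, but on nothing else.

\subsection{Mellin Orlicz Space}

Throughout, $\eta:[0,\infty)\to[0,\infty)$ is continuous and convex, with $\eta(0)=0$ and $\eta(u)>0$ for $u>0$. The modular and the Luxemburg norm are
\[
I_\eta[f]=\int_J\eta(|f|)\,dx=\int_a^b\eta(|\mathscr F(z)|)\frac{dz}z,\qquad \|f\|_\eta=\inf\{\ell>0:I_\eta[f/\ell]\le1\}.
\]
Recall that $\|\one_E\|_\eta=1/\eta^{-1}(1/|E|)$ and $\|f\|_1\le C\|f\|_\eta$. We call $\eta$ \emph{superlinear} if $\eta(u)/u\to\infty$. In that case norm-bounded sets are uniformly integrable. Otherwise $\|\cdot\|_\eta\asymp\|\cdot\|_1$. By convexity, for each $\lambda>0$ there is a positive measure $\nu$ with
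\begin{equation}\label{hinge}
\eta(\lambda u)=\int_{[0,\infty)}(u-s)_+\,d\nu(s),\qquad u\ge0 .
\end{equation}

\begin{definition}
Put $\Delta_hf(x)=f(x+h)-f(x)$ if $x,x+h\in J$, and $\Delta_hf(x)=0$ otherwise. The logarithmic modulus of smoothness and the dilation function are
\[
\Omega_\eta(f,t)=\sup_{|h|\le t}\|\Delta_hf\|_\eta,\qquad d_\eta(A)=\sup_{u\ge1}\frac{\eta^{-1}(Au)}{\eta^{-1}(u)}\quad(A\ge1).
\]
\end{definition}

We have $\Omega_\eta(f,2t)\le2\Omega_\eta(f,t)$, and $d_\eta(2A)\le2d_\eta(A)$ because $\eta^{-1}$ is concave. For $f\in\mathscr M$, the bound $I_\eta[\lambda\Delta_hf]\le\eta(\lambda)\|\Delta_hf\|_1$ shows that $\Omega_\eta(f,t)\to0$ as $t\to0$.

\begin{lemma}\label{dil}
If $A\ge1$ and $I_\eta[Y]\le A$, then $\|Y\|_\eta\le(L+1)d_\eta(A)$.
\end{lemma}

\begin{proof}
Let $d=d_\eta(A)$, $y\ge0$ and $u=\eta(y/d)$. If $u\ge1$, then $\eta^{-1}(Au)\le y$. So in all cases $u\le1+\eta(y)/A$. Hence $I_\eta[Y/d]\le L+1$, and convexity gives the claim.
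\end{proof}

We use the coarea formula in the following form \cite[Theorem 3.40 and Proposition 3.52]{AFP}. Call $t$ a \emph{regular level} of $f$ if $\{f>t\}$ is, up to a null set, a finite union of nondegenerate intervals with disjoint closures. Let $\partial_t^+$ and $\partial_t^-$ be the sets of their left and right endpoints in the interior of $J$, and let $\partial_t=\partial_t^+\cup\partial_t^-$. An integrable $f$ belongs to $BV$ if and only if almost every level is regular and $\int\#\partial_t\,dt<\infty$. The positive and negative parts of its derivative $Df$ are then
\begin{equation}\label{coarea}
D^\pm f(E)=\int\#(\partial_t^\pm\cap E)\,dt\qquad(E\text{ Borel}).
\end{equation}

\subsection{Sigmoidal Activation and the Kernel}

Let $\delta$ be continuous and nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Put
\[
\phi(x)=\Psi_\delta(e^x)=\tfrac12[\delta(x+1)-\delta(x-1)],
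\]
so that $\phi\ge0$ and $\int\phi=1$. We assume throughout that \emph{$\phi$ is even and nonincreasing on $[0,\infty)$, and that $\phi(1)>0$}. This follows from the standing hypotheses of \cite{PS}. No rate of decay is required.

\begin{definition}
Let $\theta=\phi(1)/\phi(0)$ and
\[
\psi(y)=1\wedge\frac{\phi(y)}{\phi(1)},\qquad w(y)=\frac{\phi(y)}{\phi(\dist(y,\mathbb Z))}.
\]
For $0<t<1$ let $R(t)=|\{y>0:\psi(y)>t\}|$ and $r(t)=|\{y>0:w(y)>t\}|$. Finally, put
\[
G(t)=\int_0^\infty t\wedge\psi(y)\,dy=\int_0^tR(s)\,ds\quad(0\le t\le1),\qquad \Lambda(v)=\inf_{N\ge1}\{Nv+\psi(N)\}.
\]
\end{definition}

The function $w$ is even and uniformly continuous, equals $1$ on $[-\frac12,\frac12]$, and satisfies $\theta\psi\le w\le\psi$. Hence $r\ge\frac12$, and $r$ is strictly decreasing. The function $R\ge1$ is nonincreasing, and $\psi(y)>t$ exactly when $|y|<R(t)$. In particular,
\begin{equation}\label{Ginc}
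G(t)-G(s)\ge R(t)(t-s)\ge t-s,\qquad0\le s<t<1 .
\end{equation}
The following condition is needed only to identify the saturation class:
\begin{itemize}
\item[(D)] there is $\kappa>1$ such that $\phi(\kappa x)\le\frac12\phi(x)$ for all $x\ge1$.
\end{itemize}

\begin{lemma}\label{Rr}
Under {\rm(D)}, $R\le Cr$ on $(0,1)$, with $C$ depending only on $\phi$.
\end{lemma}

\begin{proof}
Since $\psi(R(t))=t$, condition (D) gives $R(t/2)\le\kappa R(t)$. For $t<\theta/2$, iteration yields $R(t)\le CR(t/\theta)\le Cr(t)$. For $t\ge\theta/2$, use $R(t)\le R(\theta/2)$ and $r(t)\ge\frac12$.
\end{proof}

\section{Results on the Order of Convergence}\label{s3}

\subsection{Definition}

From now on $nL\ge16$. Write $\mathscr J_n=\{k_0,\dots,k_1\}$ and $Q_k=[k/n,(k+1)/n]$ for $k_0\le k<k_1$. The last integral in \eqref{MK} extends beyond the domain of $\mathscr F$, so a convention is needed. We repeat the preceding mean, that is, we set $Q_{k_1}=Q_{k_1-1}$. With $u_k=n\int_{Q_k}f$, the operator is
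\[
K_nf(x)=\mathfrak{MK}_n(\mathscr F;e^x)=\bigvee_{k\in\mathscr J_n}u_k\wedge w_{n,k}(x),\qquad w_{n,k}(x)=\frac{\phi(nx-k)}{\bigvee_{j\in\mathscr J_n}\phi(nx-j)}.
\]
We write $e_n=K_nf-f$, and we let $k(x)$ be an index in $\mathscr J_n$ nearest to $nx$.

\begin{lemma}\label{basic}
Let $f\in\mathscr M$ and $x\in J$.
\begin{enumerate}
\item[(a)] $|nx-k(x)|\le1$ and $K_nf(x)\ge u_{k(x)}$.
\item[(b)] $\theta\psi(nx-k)\le w_{n,k}(x)\le\psi(nx-k)$. If $k_0\le nx\le k_1$, then $w_{n,k}(x)=w(nx-k)$.
\item[(c)] For $N\ge1$ put $T_N(x)=\max\{|u_k-f(x)|:|nx-k|\le N\}$. Then $|e_n|\le T_N\vee\psi(N)$. If $N\ge nL$, then $|e_n|\le T_N$.
\item[(d)] Suppose that one of $f(x),K_nf(x)$ is less than $s$ and the other exceeds $t$, where $s<t$. Then the same holds for the pair $f(x),f(y)$, for some $y\in J$ with $|y-x|\le2R(t)/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The denominator of $w_{n,k}(x)$ is $\phi(nx-k(x))\in[\phi(1),\phi(0)]$. This gives (a) and (b), and (c) follows from them. In (d), if $K_nf(x)>t$, then $u_k>t$ for some $k$ with $|nx-k|<R(t)$. If $K_nf(x)<s$, then $u_k<s$ for $k=k(x)$. In both cases a suitable $y$ lies in $Q_k$, and $n|y-x|\le R(t)+1\le2R(t)$.
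\end{proof}

\subsection{Jackson-Type Inequalities}

\begin{theorem}\label{jackson}
Let $f\in\mathscr M$.
\begin{enumerate}
\item[(a)] For every $N\ge1$,
\[
\|K_nf-f\|_\eta\le10N\,\Omega_\eta(f,1/n)+\|1\|_\eta\,\psi(N).
\]
Hence $\|K_nf-f\|_\eta\le C\Lambda(\Omega_\eta(f,1/n))\to0$, and $I_\eta[\lambda(K_nf-f)]\to0$ for every $\lambda>0$.
\item[(b)] For every integer $m\ge0$ with $2^{m+1}\le nL$,
\[
\|K_nf-f\|_\eta\le C\Big(\psi(2^m)+\sum_{j=0}^md_\eta(2^{m-j})\,\Omega_\eta(f,2^j/n)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $Q_{k(x)}\subset[x-2/n,x+2/n]$ and $|u_{i+1}-u_i|\le n\int_{Q_i}|\Delta_{1/n}f|$. Passing from $k(x)$ to $k$ through consecutive indices gives
\[
T_N(x)\le n\int_{|h|\le2/n}|\Delta_hf(x)|\,dh+n\int_{|h|\le N/n}|\Delta_{1/n}f(x+h)|\,dh .
\]
By Minkowski's inequality,
\begin{equation}\label{TN}
\|T_N\|_\eta\le(8+2N)\,\Omega_\eta(f,1/n)\le10N\,\Omega_\eta(f,1/n).
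\end{equation}
Now apply Lemma~\ref{basic}(c). Convergence follows because $\Lambda(v)\to0$ as $v\to0$.

(b) Constants are reproduced, so we may assume that $f$ is not constant. Let $N=2^m$, $c_j=4\Omega_\eta(f,2^j/n)>0$ and
\[
o_j(y)=\frac n{2^{j+1}}\int_{|h|\le2^{j+1}/n}|\Delta_hf(y)|\,dh .
\]
Then $\|o_j\|_\eta\le c_j$. If $|nx-k|\le N$, there are intervals $Q_k=Q^0\subset\dots\subset Q^{m+1}\subset J$ with $|Q^j|=2^j/n$ and $x\in Q^{m+1}$. Let $f_j$ be the mean of $f$ over $Q^j$. We have $|f-f_{j+1}|\le o_j$ on $Q^{j+1}$. Averaging over $Q^j$ and using Jensen's inequality, we get $|f_j-f_{j+1}|\le c_jY_j(x)$, where
\[
Y_j(x)=\eta^{-1}\Big(\frac n{2^j}\int_{|y-x|\le2N/n}\eta\big(o_j(y)/c_j\big)\,dy\Big).
\]
Therefore $T_N\le o_m+\sum_{j=0}^mc_jY_j$. Fubini's theorem gives $I_\eta[Y_j]\le2^{m-j+2}$, so $\|Y_j\|_\eta\le4(L+1)d_\eta(2^{m-j})$ by Lemma~\ref{dil}. Lemma~\ref{basic}(c) completes the proof.
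\end{proof}

\subsection{Exact Order of Convergence}

All lower bounds in this section use periodic rows of bumps.

\begin{lemma}\label{bumps}
Let $N$ be a positive integer with $16N\le nL$. Put $Z=4N\mathbb Z+[0,1]$ and, for $1\le q\le N$,
\[
B_q(x)=\big(1-2\dist(nx,Z)/q\big)_+ .
\]
\begin{enumerate}
\item[(a)] $|\Delta_hB_q|\le2n|h|/q$ and $\Omega_\eta(B_q,t)\le C\,\big(1\wedge(nt/q)\big)/\eta^{-1}(N/q)$.
\item[(b)] Let $f$ be a combination of the $B_q$ whose coefficients are nonnegative and have sum $H\le\theta\psi(N)$. Then $f\in\mathscr M$ and $\|K_nf-f\|_\eta\ge cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The pointwise bound is clear, and also $|\Delta_hB_q|\le1$. The function $B_q$ has period $4N/n\le L/4$ and is nonzero on a fraction at most $q/(2N)$ of each period. So $\Delta_hB_q$ vanishes outside a set of measure $2Lq/N$. By concavity of $\eta^{-1}$, the indicator of such a set has norm at most $C/\eta^{-1}(N/q)$.

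(b) Let $k\in4N\mathbb Z$ with $[k-2N,k+2N]\subset nJ$. Then $u_k=H$. For $nx\in[k-N,k-N/2]$ we have $f(x)=0$ and $w_{n,k}(x)\ge\theta\psi(N)\ge H$, so $e_n(x)\ge H$. The periods considered cover at least half of $J$. Thus $e_n\ge H$ on a set of measure at least $L/16$.
\end{proof}

\begin{theorem}\label{optimal}
For every $\eta$ and every kernel, uniformly in $n$ and $0<v\le1$,
\[
\sup\big\{\|K_nf-f\|_\eta:\ f\in\mathscr M,\ \Omega_\eta(f,1/n)\le v\big\}\asymp\Lambda(v)\wedge nv .
\]
\end{theorem}

\begin{proof}
The upper bound $C\Lambda(v)$ is Theorem~\ref{jackson}(a). The upper bound $Cnv$ follows from \eqref{TN} and Lemma~\ref{basic}(c) with $N=nL$.

For the lower bound, let $N$ be the largest of the numbers $1,2,4,\dots$ with $Nv\le\psi(N)$ and $16N\le nL$. Take $f=c_0NvB_N$, where $c_0=\theta\wedge(2\|1\|_\eta)^{-1}$. By Lemma~\ref{bumps},
\begin{equation}\label{saw}
\Omega_\eta(f,t)\le nvt\quad(t>0),\qquad\|K_nf-f\|_\eta\ge cNv .
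\end{equation}
By maximality, either $\psi(2N)<2Nv$ or $32N>nL$. In the first case $\Lambda(v)\le4Nv$, and in the second $nv\le32Nv/L$.
\end{proof}

\begin{remark}
If $\phi$ does not have compact support, then $\Lambda(v)/v\to\infty$ as $v\to0$. Taking $v=1/n$, we see that the linear inequality $\|K_nf-f\|_\eta\le C\Omega_\eta(f,1/n)$ holds on $\mathscr M$ if and only if $\phi$ has compact support.
\end{remark}

\begin{definition}
For $0<\tau\le1$, the worst error on the logarithmic Lipschitz class of order $\tau$ is
\[
\mathcal E_n(\tau)=\sup\big\{\|K_nf-f\|_\eta:\ f\in\mathscr M,\ \Omega_\eta(f,t)\le t^\tau\text{ for all }t>0\big\}.
\]
\end{definition}

\begin{theorem}\label{lip}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\tau=1$, or if $\sum_{i\ge0}2^{-i\tau}d_\eta(2^i)<\infty$, then
\[
\mathcal E_n(\tau)\asymp\inf_{N\ge1}\{(N/n)^\tau+\psi(N)\}.
\]
\item[(b)] If $\tau<1$ and $d_\eta\le C\eta^{-1}$ on $[1,\infty)$, then
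\[
\mathcal E_n(\tau)\asymp\inf_{m\ge0}\{n^{-\tau}S_m+\psi(2^m)\},\qquad S_m=\sum_{j=0}^m2^{j\tau}\eta^{-1}(2^{m-j}).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $\tau=1$, use Theorem~\ref{optimal} and \eqref{saw} with $v=1/n$, noting that $\Lambda(1/n)\le2$.

Let $\tau<1$. Under either hypothesis,
\begin{equation}\label{dS}
\sum_{j=0}^m2^{j\tau}d_\eta(2^{m-j})\le CS_m .
\end{equation}
In case (a) we also have $S_m\asymp2^{m\tau}$, because $\eta^{-1}\le\eta^{-1}(1)d_\eta$. It therefore suffices to derive the formula in (b) from \eqref{dS}.

Since $S_{m+1}=2^\tau S_m+\eta^{-1}(2^{m+1})$, we have $S_m\le S_{m+1}\le4S_m$. For large $n$, let $m$ be the largest integer with $n^{-\tau}S_m\le\psi(2^m)$, and put $A=n^{-\tau}S_m$. By monotonicity, the infimum in (b) is at least $A$. Its term with index $m+1$ is at most $8A$. Moreover $2^m=o(n)$, because $\eta^{-1}(1)(2^m/n)^\tau\le\psi(2^m)$ and $\psi$ vanishes at infinity. Theorem~\ref{jackson}(b), applied with $m+1$, now gives $\mathcal E_n(\tau)\le CA$.

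For the converse take $N=2^m$ in Lemma~\ref{bumps} and
\[
f=c_0\sum_{j=0}^m(2^j/n)^\tau\,\eta^{-1}(2^{m-j})\,B_{2^j}.
\]
As $0<\tau<1$,
\[
\Omega_\eta(f,t)\le Cc_0\sum_{j\in\mathbb Z}(2^j/n)^\tau\big(1\wedge nt2^{-j}\big)\le C'c_0t^\tau .
\]
Choose $c_0=\theta\wedge(1/C')$. The coefficients of $f$ have sum $c_0A\le\theta\psi(N)$, so $\mathcal E_n(\tau)\ge cA$.
\end{proof}

For $\eta(u)=u^p$, $p\ge1$, we have $d_\eta(A)=\eta^{-1}(A)=A^{1/p}$. For $\eta(u)=\exp(u^\beta)-1$, $\beta\ge1$, we have $d_\eta(A)\le(1+\log_2A)^{1/\beta}$. In both families Theorem~\ref{lip} covers every $\tau\in(0,1]$.

\section{Saturation Results in Mellin Orlicz Space}\label{s4}

In this section $f\in\mathscr M$ and $g=G\circ f$. If $g$ is absolutely continuous, then so is $f$, by \eqref{Ginc}, and
\begin{equation}\label{chain}
g'=R(f)f'\quad\text{a.e.}
\end{equation}
Here and below, such products are taken to be zero where $f'=0$. Indeed, $G'=R$ outside a countable set, and $f'$ and $g'$ vanish almost everywhere on each level set of $f$.

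\subsection{A Modular Inequality}

\begin{theorem}\label{direct}
If $g$ is absolutely continuous, then for every $\lambda>0$,
\[
I_\eta[\lambda n(K_nf-f)]\le I_\eta[8\lambda g'].
\]
If $g\in BV$, then $n\|K_nf-f\|_1\le8\Var g$.
\end{theorem}

\begin{proof}
Let $g$ be absolutely continuous. Fix $0<\varepsilon<1$ and put $Y=(|g'|-n\varepsilon/4)_+$. For $\varepsilon<t<1$ let $\ell=2R(t)/n$ and
\[
E_t=\{f\wedge K_nf<t-\varepsilon,\ f\vee K_nf>t\},\qquad U_t=\{t-\varepsilon<f<t\}.
\]
Let $x\in E_t$. By Lemma~\ref{basic}(d) and continuity, $U_t\cap[x-\ell,x+\ell]$ contains an open interval of length at most $\ell$ at whose ends $f$ takes the values $t-\varepsilon$ and $t$. By \eqref{Ginc}, the integral of $|g'|$ over this interval is at least $\varepsilon R(t)=n\varepsilon\ell/2$. Hence
\[
\int_{U_t\cap[x-\ell,x+\ell]}Y\ge\frac{n\varepsilon\ell}4 .
\]
Integrating over $x\in E_t$ gives $|E_t|\,n\varepsilon\ell/4\le2\ell\int_{U_t}Y$, in which $\ell$ cancels. Each point lies in $U_t$ for a set of $t$ of measure at most $\varepsilon$. Therefore
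\[
\int_J(|e_n|-\varepsilon)_+=\int_\varepsilon^1|E_t|\,dt\le\frac8n\int_JY .
\]
With $s=n\varepsilon$ we obtain
\begin{equation}\label{major}
\int_J(n|e_n|-s)_+\le\int_J(8|g'|-s)_+ .
\end{equation}
This is trivial for $s\ge n$, and it extends to $s=0$ by monotone convergence. Integration against the measure in \eqref{hinge} proves the first claim.

If $g\in BV$, extend it by its one-sided limits at the ends of $J$ and mollify. This gives smooth functions $g_i\to g$ in $L^1$, with values in $[0,G(1)]$ and $\|g_i'\|_1\le\Var g$. Apply \eqref{major} with $s=0$ to $G^{-1}\circ g_i$. For fixed $n$ the map $K_n$ is continuous on $L^1$, so we may let $i\to\infty$.
\end{proof}

\subsection{An Asymptotic Formula}

\begin{definition}
For $0<t<1$ and $y\in\mathbb R$ let
\[
\rho(t,y)=\max\{v\in y+\mathbb Z:\ w(v)>t\}\in[-\tfrac12,R(t)].
\]
This function is $1$-periodic in $y$ and nonincreasing in $t$. For absolutely continuous $f$ put
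\[
X(x,y)=|f'(x)|\,\rho(f(x),y)+\tfrac12f'(x),\qquad V_\eta(f,\lambda)=\int_J\int_0^1\eta(\lambda|X(x,y)|)\,dy\,dx .
\]
\end{definition}

\begin{lemma}\label{distr}
Let $f$ be absolutely continuous, and let $\chi:\mathbb R\to\mathbb R$ be a difference of two bounded nondecreasing Lipschitz functions. Then
\[
\lim_{n\to\infty}\int_{\{f'\ne0\}}\chi(ne_n)\,dx=\int_{\{f'\ne0\}}\int_0^1\chi(X)\,dy\,dx .
\]
\end{lemma}

\begin{proof}
We may assume that $\chi$ is nondecreasing. Let $(t_i)_{i\in\mathbb Z}$ be strictly increasing, with limits $0$ and $1$. Up to a null set, $\{f'\ne0\}$ is the disjoint union of the sets
\[
E=\{t_i<f<t_{i+1},\ \sgn f'=\epsilon\},\qquad i\in\mathbb Z,\ \epsilon=\pm1 .
\]
Let $x\in E$ be an interior point of $J$, and write $\xi=f'(x)$. For large $n$, every integer $k$ with $|k-nx|\le R(t_i)$ lies in $\mathscr J_n\setminus\{k_1\}$. With $v=\epsilon(k-nx)$ we have, uniformly for these $k$,
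\[
w_{n,k}(x)=w(v),\qquad n(u_k-f(x))=|\xi|v+\xi/2+o(1).
\]
In particular $t_i<u_k<t_{i+1}$ for these $k$. The index with $v=\rho(t_{i+1},-\epsilon nx)$ has weight greater than $t_{i+1}$, so it contributes $u_k$ to the maximum defining $K_nf(x)$. Every index of weight at most $t_i$ contributes less than $u_{k(x)}$. Consequently
\[
|\xi|\rho(t_{i+1},-\epsilon nx)+\xi/2-o(1)\le ne_n(x)\le|\xi|\rho(t_i,-\epsilon nx)+\xi/2+o(1).
\]

Fej\'er's lemma states that $\int_{E'}P(nx)\,dx\to|E'|\int_0^1P$ for every measurable $E'\subset J$ and every bounded measurable $1$-periodic $P$. Approximating $f'$ in $L^1$ by simple functions, we deduce for fixed $t$ that
\[
\int_E\chi\big(|f'|\rho(t,-\epsilon nx)+f'/2\big)\,dx\to\int_E\int_0^1\chi\big(|f'|\rho(t,y)+f'/2\big)\,dy\,dx .
\]
We sum over the sets $E$ by dominated convergence. Every limit point of $\int_{\{f'\ne0\}}\chi(ne_n)$ then lies between the two integrals obtained from the asserted limit by replacing $\rho(f(x),y)$ with $\rho(t_{i+1},y)$ and with $\rho(t_i,y)$. The asserted limit lies between them too.

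It remains to let the mesh of $(t_i)$ tend to zero. The set of $y\in[0,1]$ with $\rho(t_i,y)\ne\rho(t_{i+1},y)$ has measure at most $|\{t_i<w\le t_{i+1}\}|$. For fixed $x$ this tends to $|\{w=f(x)\}|$. The latter vanishes unless $f(x)$ belongs to a certain countable set, and hence it vanishes almost everywhere on $\{f'\ne0\}$. So the difference of the two integrals tends to zero.
\end{proof}

\begin{theorem}\label{voron}
Let $\lambda>0$.
\begin{enumerate}
\item[(a)] If $f$ is absolutely continuous, then
\[
\liminf_{n\to\infty}I_\eta[\lambda n(K_nf-f)]\ge V_\eta(f,\lambda)\ge I_\eta[\lambda r(f)f'/7].
\]
\item[(b)] If $g$ is absolutely continuous and $I_\eta[8\lambda g']<\infty$, then
\[
\lim_{n\to\infty}I_\eta[\lambda n(K_nf-f)]=V_\eta(f,\lambda).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For the first inequality, apply Lemma~\ref{distr} to $\chi(u)=\eta(\lambda|u|)\wedge A$ and let $A\to\infty$.

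For the second, note that $|\rho(t,y)\pm\frac12|\ge\dist(y+\frac12,\mathbb Z)$. Also, the number of positive $v\in y+\mathbb Z$ with $w(v)>t$ is at most $\rho(t,y)+1$, and its integral over $0<y<1$ is $r(t)$. Hence
\[
\int_0^1\big|\rho(t,y)\pm\tfrac12\big|\,dy\ge\max\big\{\tfrac14,\ r(t)-\tfrac32\big\}\ge\frac{r(t)}7 .
\]
Jensen's inequality in $y$ gives the claim.

(b) We first show that $ne_n(x)\to0$ whenever $g'(x)=0$. Suppose that $|e_n(x)|>\varepsilon/n$ for a fixed $\varepsilon>0$. Then Lemma~\ref{basic}(d) applies with some $t\in(\varepsilon/n,1)$ and $s=t-\varepsilon/n$. It gives $y\ne x$ with
\[
|y-x|\le\frac{2R(t)}n\le\frac{2G(\varepsilon/n)}\varepsilon,\qquad|g(y)-g(x)|\ge\frac{\varepsilon R(t)}n\ge\frac\varepsilon2|y-x| .
\]
Since $G(\varepsilon/n)\to0$, this is impossible for large $n$.

By \eqref{chain}, $ne_n\to0$ almost everywhere on $\{f'=0\}$. So Lemma~\ref{distr} holds with $J$ in place of $\{f'\ne0\}$. Take $\chi(u)=(|u|-s)_+\wedge A$ with $s\ge0$. By \eqref{major}, removing the truncation changes $\int_J\chi(ne_n)$ by at most $\int_J(8|g'|-A)_+$, uniformly in $n$. Letting $A\to\infty$, we get
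\[
\int_J(n|e_n|-s)_+\to\int_J\int_0^1(|X|-s)_+ .
\]
The left side is at most $\int_J(8|g'|-s)_+$, whose integral with respect to $d\nu(s)$ is $I_\eta[8\lambda g']<\infty$. Dominated convergence and \eqref{hinge} finish the proof.
\end{proof}

\subsection{The Inverse Theorem}

To use Theorem~\ref{voron}(a), we must derive absolute continuity from the size of the error. The difficulty is that the means $u_k$ are shifted by half a cell. Where $f$ decreases, this shift can cancel the bias of the maximum. The next proof shows that the cancellation occurs at no more than one level.

\begin{lemma}\label{reg}
If $\liminf n\|e_n\|_1<\infty$, then $f\in BV$ and $\int_0^1r(t)\,\#\partial_t\,dt<\infty$. If some subsequence of $(ne_n)$ is uniformly integrable, then $f$ is absolutely continuous.
\end{lemma}

\begin{proof}
\emph{Step 1: bounded variation.} Let $k_0\le k<k_1$. By Lemma~\ref{basic}(a), $K_nf\ge u_k$ on the left half of $Q_k$ and $K_nf\ge u_{k+1}$ on the right half. Hence $u_{k+1}-u_k\le2n\int_{Q_k}e_n$. Since all $u_k$ lie in $[0,1]$,
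\[
\sum_k|u_{k+1}-u_k|\le1+2\sum_k(u_{k+1}-u_k)_+\le1+4n\|e_n\|_1 .
\]
Define the step function $P_nf(x)=u_{k_0\vee\lfloor nx\rfloor}$. Then $|P_nf-f|\le T_1$, so $P_nf\to f$ in $L^1$ by \eqref{TN}. Lower semicontinuity of the variation gives $f\in BV$. Using \eqref{TN} again, we get $\|P_nf-f\|_1\le10\Var f/n$.

\emph{Step 2: a single level.} Fix a regular level $t\in(0,1)$ and put
\[
\sigma_{n,t}=n\big(\one_{\{K_nf>t\}}-\one_{\{P_nf>t\}}\big).
\]
Call $k$ a \emph{crossing} if exactly one of $u_k,u_{k+1}$ exceeds $t$. In that case the interior of $Q_k\cup Q_{k+1}$ meets $\partial_t$, so there are at most $2\#\partial_t$ crossings. If no crossing satisfies $|nx-k|\le R(t)$, then $\sigma_{n,t}(x)=0$ by Lemma~\ref{basic}(a),(b). Thus
\begin{equation}\label{dom}
\|\sigma_{n,t}\|_1\le4R(t)\,\#\partial_t .
\end{equation}

For large $n$ there is exactly one crossing $k$ near each point of $\partial_t$, because at most one cell straddles that point. Near a point of $\partial_t^-$, the indices with $u_i>t$ are those with $i\le k$. If $nx>k$, then $i=k$ has the largest weight among them. So, near that point,
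\[
P_nf(x)>t\iff nx<k+1,\qquad K_nf(x)>t\iff nx\le k\ \text{ or }\ w(nx-k)>t .
\]
The integral of $\sigma_{n,t}$ there is $r(t)-1$. Near a point of $\partial_t^+$ we find in the same way
\[
P_nf(x)>t\iff nx\ge k+1,\qquad K_nf(x)>t\iff nx\ge k+1\ \text{ or }\ w(nx-k-1)>t ,
\]
and the integral is $r(t)$. Hence, for continuous $\zeta$,
\begin{equation}\label{level}
\int_J\sigma_{n,t}\,\zeta\to r(t)\sum_{x\in\partial_t^+}\zeta(x)+(r(t)-1)\sum_{x\in\partial_t^-}\zeta(x).
\end{equation}
In particular $\liminf\|\sigma_{n,t}\|_1\ge(r(t)-1)\#\partial_t$. By Step 1, the quantity $\int_0^1\|\sigma_{n,t}\|_1\,dt=n\|K_nf-P_nf\|_1$ is bounded along a subsequence. Fatou's lemma and $\int\#\partial_t\,dt<\infty$ now prove the first assertion.

From here on we work along a subsequence for which $(ne_n)$ is uniformly integrable. It is bounded in $L^1$, so Steps 1 and 2 apply.

\emph{Step 3: no jumps.} Suppose that the one-sided limits of $f$ at an interior point $x_0$ differ by $d>0$. Choose $h>0$ with $|w(y+h)-w(y)|\le d/2$ for all $y$. For large $n$ and almost every $x\in(x_0-h/n,x_0)$,
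\[
|\Delta_{h/n}K_nf(x)|\le d/2,\qquad|\Delta_{h/n}f(x)|\ge3d/4 .
\]
Then $\int_{|x-x_0|<h/n}n|e_n|\ge hd/4$, which contradicts uniform integrability. So we may take $f$ continuous on $J$. It follows that $f=t$ on $\partial_t$, and by \eqref{coarea} every level set of $f$ is $|Df|$-null.

\emph{Step 4: no singular part.} Fix a regular level $s\in(0,1)$ and a smooth $\zeta$ with compact support in the interior of $J$. We have $n(K_nf\vee s-P_nf\vee s)=\int_s^1\sigma_{n,t}\,dt$. By \eqref{coarea}, \eqref{dom}, \eqref{level} and dominated convergence,
\[
n\int_J(K_nf\vee s-P_nf\vee s)\,\zeta\to\int\zeta\,d\pi_s,\qquad\pi_s=\one_{\{f>s\}}\big(r(f)D^+f+(r(f)-1)D^-f\big).
\]

We claim that $n\int_J(P_nf\vee s-f\vee s)\zeta\to0$. Replacing $\zeta$ by $\zeta(k/n)$ on each $Q_k$ changes this expression by $O(\|P_nf-f\|_1)=o(1)$. If the interior of $Q_k$ does not meet $\partial_s$, then either $f>s$ a.e.\ on $Q_k$ or $f\le s$ a.e.\ on $Q_k$. In both cases $\int_{Q_k}(P_nf\vee s-f\vee s)=0$. There are at most $\#\partial_s$ other cells, and each contributes $o(1)$ by uniform continuity of $f$. This proves the claim.

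Thus $n(K_nf\vee s-f\vee s)\to\pi_s$ in the sense of distributions. These functions are bounded in absolute value by $n|e_n|$. By the Dunford--Pettis theorem, $\pi_s$ is absolutely continuous. Since $D^+f$ and $D^-f$ are mutually singular,
\[
|\pi_s|=\one_{\{f>s\}}\big(r(f)D^+f+|r(f)-1|D^-f\big).
\]
Now $r\ge\frac12$, and $r$ takes the value $1$ at most once. By Step 3, both weights are positive $|Df|$-almost everywhere. Hence $\one_{\{f>s\}}|Df|$ is absolutely continuous. Let $s\downarrow0$ through regular levels. As $|Df|(\{f=0\})=0$, the measure $Df$ is absolutely continuous.
\end{proof}

\begin{theorem}\label{sat}
Let $f\in\mathscr M$ and $g=G\circ f$.
\begin{enumerate}
\item[(a)] $\liminf n\|K_nf-f\|_\eta=0$ if and only if $f$ is constant.
\item[(b)] Assume {\rm(D)} and let $\eta$ be superlinear. Put $\|g'\|_\eta=\infty$ if $g$ is not absolutely continuous. Then
\[
c\|g'\|_\eta\le\liminf_{n\to\infty}n\|K_nf-f\|_\eta\le\sup_nn\|K_nf-f\|_\eta\le8\|g'\|_\eta,
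\]
where $c>0$ depends only on the kernel.
\item[(c)] Assume {\rm(D)} and let $\eta$ not be superlinear. Then
\[
\liminf_{n\to\infty}n\|K_nf-f\|_\eta<\infty\iff g\in BV\iff\|K_nf-f\|_\eta=O(1/n).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Constants are reproduced. Conversely, if the lower limit is zero, then a subsequence of $(ne_n)$ tends to zero in $L^1$ and so is uniformly integrable. By Lemma~\ref{reg}, $f$ is absolutely continuous. Theorem~\ref{voron}(a), applied with the Orlicz function $u\mapsto u$, gives $f'=0$ almost everywhere.

(b), (c) The upper bounds follow from Theorem~\ref{direct}. Suppose that $\liminf n\|e_n\|_\eta<\ell<\infty$. Lemmas~\ref{Rr} and \ref{reg} give $\int_0^1R(t)\#\partial_t\,dt<\infty$. Since $\{g>G(t)\}=\{f>t\}$, the coarea formula for $g$ shows that $g\in BV$, with
\[
|Dg|(E)=\int_0^1R(t)\,\#(\partial_t\cap E)\,dt .
\]
This proves (c).

If $\eta$ is superlinear, a subsequence of $(ne_n)$ is uniformly integrable, so $f$ is absolutely continuous. The last display shows that $|Dg|\ll|Df|$, so $g$ is absolutely continuous too. By Theorem~\ref{voron}(a),
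\[
I_\eta[r(f)f'/(7\ell)]\le\liminf_{n\to\infty}I_\eta[ne_n/\ell]\le1 .
\]
Finally, \eqref{chain} and Lemma~\ref{Rr} give $\|g'\|_\eta\le7C\ell$.
\end{proof}

\section{Examples of Activation Functions}\label{s5}

We consider three types of kernel, all of which satisfy (D).
\begin{itemize}
\item The ramp function gives a compactly supported $\phi$, and $R\asymp1$.
\item The logistic and hyperbolic tangent functions give $\phi(x)\asymp e^{-|x|}$ and $\phi(x)\asymp e^{-2|x|}$. In both cases $R(t)\asymp\log(e/t)$.
\item If $\delta'$ is a multiple of $(1+x^2)^{-\alpha/2}$ with $\alpha>1$, then $\phi(x)\asymp(1+|x|)^{-\alpha}$ and $R(t)\asymp t^{-1/\alpha}$.
\end{itemize}
Table~\ref{tab} follows by balancing the two terms in $\Lambda$ and in Theorem~\ref{lip}. For $\eta(u)=u^p$ and $\gamma=\max\{\tau,1/p\}$, we use $S_m\asymp2^{m\gamma}$ if $\tau\ne1/p$, and $S_m=(m+1)2^{m\tau}$ if $\tau=1/p$. The function in the last row differs from $G\circ f$ by a bi-Lipschitz map, so it may replace $g$ in Theorem~\ref{sat}, up to the values of the constants.

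\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Exact orders and saturation classes. The rows for $\mathcal E_n(\tau)$ refer to $L^p$.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
&Ramp&Logistic, tanh&Power decay\\
\midrule
$\Lambda(v)$, $v\le1$&$v$&$v\log(e/v)$&$v^{\alpha/(\alpha+1)}$\\
$\mathcal E_n(\tau)$, $\tau\ne1/p$ or $\tau=1$&$n^{-\tau}$&$n^{-\tau}(\log n)^\gamma$&$n^{-\tau\alpha/(\alpha+\gamma)}$\\
$\mathcal E_n(\tau)$, $\tau=1/p<1$&$n^{-\tau}$&$n^{-\tau}(\log n)^\tau\log\log n$&$(n^{-\tau}\log n)^{\alpha/(\alpha+\tau)}$\\
Saturation is governed by&$f$&$f\log(e^2/f)$&$f^{1-1/\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

Smoothness of $\mathscr F$ alone does not guarantee the order $1/n$. Take $\mathscr F(z)=\log(z/a)/\log(b/a)$. With the power kernel, its $L^p$ error is $O(1/n)$ exactly when $p<\alpha$. With the logistic kernel and $\eta(u)=\exp(u^\beta)-1$, its error is $O(1/n)$ for $\beta=1$ and for no $\beta>1$.

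For the ramp function the limit in Theorem~\ref{voron} is elementary. Here $w(y)=1\wedge(\frac32-|y|)_+$, so $\rho(t,\cdot)$ is uniformly distributed on $(\frac12-t,\frac32-t)$. For absolutely continuous $f\in\mathscr M$ with $f'\in L^2$, this gives
\[
\lim_{n\to\infty}n^2\|K_nf-f\|_2^2=\int_J|f'|^2\Big[\big(1-f+\tfrac12\sgn f'\big)^2+\tfrac1{12}\Big]dx .
\]

\section{Conclusions}

The operators $\mathfrak{MK}_n$ converge in every Luxemburg norm, and Theorems~\ref{jackson} and \ref{optimal} give the best bound for their error in terms of the modulus at $1/n$. They saturate at order $1/n$. Under (D), this order is attained exactly when $G\circ\mathscr F$ has its Mellin derivative in the Orlicz space, or has bounded variation when the space is $L^1$. We have not identified the saturation class for kernels that fail (D). Nor have we determined $\mathcal E_n(\tau)$ for $\tau<1$ when $\eta$ satisfies neither hypothesis of Theorem~\ref{lip}.

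\end{document}
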